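# Minimax Sample Complexity of Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative matrix factorization (NMF) represents data as nonnegative combinations of $K$ learned atoms. The atoms should reconstruct unseen data, which raises the question of how many samples are needed to learn them. The best dimension-free bound, due to Maurer and Pontil (2010), grows like $K^3$, while about $K$ samples suffice for PCA and $K$-means. The main obstacle is that the optimal code of a sample has no closed form and moves with the dictionary. We show that the correct exponent of $K$ is $3/2$. In every dimension, $\tilde O(K^{3/2}/\epsilon^6)$ samples suffice for excess risk $\epsilon$. Conversely, every learner needs $K^{3/2-o(1)}$ samples already for some $\epsilon=K^{-o(1)}$. The upper bound adapts the intermediate adversarial examples of Xiao, Fan, Sun, and Luo: two dictionaries are compared at one intermediate code, which can be made sparse. Finally, we show that empirical risk minimization can need $K^{2-o(1)}$ samples, so uniform convergence cannot give the optimal exponent.

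**Keywords:** Nonnegative Matrix Factorization, Sample Complexity, Minimax Lower Bounds, Uniform Convergence

## 1 Introduction

Nonnegative matrix factorization (Lee and Seung, 1999) is a standard tool for analyzing text, images, audio, and spectra. It learns a dictionary $T\in\mathbb R_+^{d\times K}$ whose columns are called atoms. The reconstruction error of a sample $x\in\mathbb R^d_+$ is
$$\ell_T(x)=\min_{y\in\mathbb R_+^K}\|x-Ty\|^2 ,$$
and a minimizer $y$ is an optimal code of $x$. The number of features $d$ is often far larger than $K$, so guarantees that do not depend on $d$ are of particular interest.

For PCA and $K$-means, the dimension-free sample complexity is linear in $K$ up to logarithms (Shawe-Taylor et al., 2005; Bartlett et al., 1998; Fefferman et al., 2016). To our knowledge, the corresponding question for NMF has been unresolved since the first bound of Maurer and Pontil (2010):

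> *How does the sample complexity of NMF grow with the number of atoms?*

Earlier results are of two types, summarized in Table 1.

| | Samples for excess risk $\epsilon$ | Technique | Limitation |
|---|---|---|---|
| Type 1 | $\tilde O(K^3/\epsilon^2)$ | Gaussian comparison and covering | Cubic in $K$ |
| Type 2 | $\tilde O(dK/\epsilon^2)$ | Covering all dictionaries | Depends on $d$ |
| This paper | $\tilde O(K^{3/2}/\epsilon^6)$, optimal exponent of $K$ | Lemmas 1–3 | Larger power of $1/\epsilon$ |

*Table 1: Sample complexity bounds for NMF.*

**Type 1: Dimension-Free Bounds.** Maurer and Pontil (2010) write the dictionary as an isometry times a $K\times K$ matrix and control the two factors separately. They obtain a uniform deviation of order $\sqrt{K^3/n}$, up to logarithms.

**Type 2: Dimension-Dependent Bounds.** Gribonval et al. (2015) and Liu et al. (2016) cover the set of dictionaries directly and obtain $\sqrt{dK/n}$, up to logarithms. The problem is trivial for $d\le K$, so this approach asks for at least $K^2$ samples.

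Both types prove uniform convergence over all dictionaries. We show that no such argument can go below $K^{2-o(1)}$ samples. A better learner has to search a smaller, data-dependent family, which leads to a second question:

> *Given a few samples, how many additional bits describe a nearly optimal dictionary?*

The first challenge is that different dictionaries give different codes to the same sample. Xiao et al. (2026) met the same difficulty for adversarial examples. They compared two networks at one *intermediate adversarial example* chosen for that pair, and then covered the weights. We use an *intermediate code* in the same way. Our comparison is linear in the code, so the code can be replaced by a sparse random one.

The second challenge is that the weights are too numerous to cover. Nonnegativity lets us split a dictionary into a part with $\sqrt K$ entries per row and a part of small norm. We cover the first part on a sample of rows. We learn the second part from intermediate codes with about $\sqrt K$ entries. Each part costs about $K^{3/2}$ bits.

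**Main Result.** Let $n(K,\epsilon)$ be the number of samples needed for expected excess risk $\epsilon$, in the worst case over dimensions and distributions on the nonnegative unit ball. There is $\Lambda=K^{o(1)}$ such that, for large $K$ and all $\epsilon\le1/\Lambda$,
$$\frac{K^{3/2}}{\Lambda\,\epsilon}\ \le\ n(K,\epsilon)\ \le\ O\!\left(\frac{K^{3/2}\log^2(2K/\epsilon)}{\epsilon^6}\right).$$
The upper bound holds for all $K$ and all $\epsilon\le 1/2$.

## 2 Related Work

**Generalization of Matrix Factorizations.** Besides the works above, Vainsencher et al. (2011) proved uniform convergence for sparse dictionary learning. Jung et al. (2016) proved lower bounds for recovering a planted dictionary, which is a different goal from small reconstruction error. We know of no earlier superlinear lower bound in $K$ for the excess risk of NMF. Learning without uniform convergence is familiar from stochastic convex optimization (Shalev-Shwartz et al., 2010).

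**Losses with an Inner Optimization.** Xiao et al. (2026), first circulated in 2022, used intermediate adversarial examples to bound the adversarial Rademacher complexity of deep networks. Xiao et al. (2024) combined them with Maurey's sparsification (Pisier, 1981) of the weights. We sparsify the intermediate point itself. Maurer and Pontil (2010) also compare two minima, by taking a supremum over all codes.

**Other Tools.** The upper bound uses a perceptron-type potential, the principle of sample compression (Littlestone and Warmuth, 1986), and leverage-score sampling (Drineas et al., 2006). Lemma 4 is a variant of known sampling results for nonnegative least squares; see Hayashi et al. (2024). The lower bound uses line sums of Reed–Muller codes, as in local decoding (Yekhanin, 2012), and a robust form of the fooling-set bound on nonnegative rank (Fiorini et al., 2013). Gadgets that force part of a factorization appear in the hardness proofs of Vavasis (2009) and Arora et al. (2012).

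## 3 Preliminaries

### 3.1 Risk and Sample Complexity

Let $\mathbb B_+^d=\{x\in\mathbb R^d_+:\|x\|\le1\}$, with the Euclidean norm. For a distribution $P$ on $\mathbb B^d_+$, define
$$R_P(T)=\mathbb E_{x\sim P}\,\ell_T(x),\qquad R_P^*=\inf_{T\in\mathbb R_+^{d\times K}}R_P(T).$$
A learner maps $n$ i.i.d. samples to a dictionary $\hat T\in\mathbb R^{d\times K}_+$ and may be randomized.

**Definition (Minimax Sample Complexity).** $n(K,\epsilon)$ is the least $n$ such that, for every $d$, some learner satisfies $\mathbb E R_P(\hat T)-R^*_P\le\epsilon$ for all $P$ on $\mathbb B^d_+$.

We write $T_j$ for a column and $x(h)$ for the entry in row $h$. Inequalities, minima, and positive parts of vectors are entrywise. The symbols $C,c>0$ denote absolute constants that may change between occurrences. Among several optimal codes we take the one of least norm.

If $y$ is an optimal code, then $Ty$ is the projection of $x$ onto a convex cone. The residual $r=x-Ty$ therefore satisfies
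$$T^\top r\le0,\qquad\langle r,Ty\rangle=0,\qquad\|Ty\|^2+\|r\|^2=\|x\|^2.\tag{1}$$
Nonnegativity also gives
$$\textstyle\sum_j y_j^2\|T_j\|^2\le\|Ty\|^2\quad\text{for all }y\ge0.\tag{2}$$

### 3.2 Concentration Inequalities

**Proposition 1 (Maurer and Pontil, 2010, Theorem 2 and Section 2.3).** Draw $D$ i.i.d. points from a distribution on the unit ball of a Hilbert space. Consider all cones generated by $K$ unit vectors with pairwise nonnegative inner products. With probability at least $1-\delta$, the empirical and expected squared distances to every such cone differ by at most
$$\frac K{\sqrt D}\Big(14\sqrt K+\tfrac12\sqrt{\ln(16DK)}\Big)+\sqrt{\frac{\ln(2/\delta)}{2D}}.$$

**Proposition 2 (Matrix Chernoff; Tropp, 2012).** Let $Z$ be a finite sum of independent positive semidefinite $k\times k$ matrices, each of operator norm at most $\beta$, with $\mathbb EZ=I$. Then $\frac12I\preceq Z\preceq\frac32I$ with probability at least $1-2ke^{-1/(12\beta)}$.

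## 4 Main Challenges in Learning NMF

Suppose that an adviser who knows $P$ sends the learner a short message. The learner can do without the adviser by trying every message and choosing on a validation set. A message of $b$ bits then costs $O(b/\epsilon^2)$ samples.

The two obvious messages are too long. The dictionary has $dK$ entries. The optimal codes of $K$ samples, from which one might fit a dictionary by regression, have $K^2$ entries. This section shortens both and combines them.

### 4.1 Intermediate Codes

Let $T'$ reconstruct $x$ better than $T$, and let $y$ be an optimal code for $T'$. The argument of Xiao et al. (2026) evaluates both dictionaries at this one code:
$$|\ell_T(x)-\ell_{T'}(x)|\le\|x-Ty\|^2-\|x-T'y\|^2 .$$
We need a version in which only the mean of the common code matters.

**Lemma 1 (Intermediate Code).** Let $r$ be the residual of $x$ under $T$. For every dictionary $T'$, every $y\ge0$, and every random vector $\tilde y$ with mean $y$,
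$$\ell_T(x)-\|x-T'y\|^2\le2\,\mathbb E\langle r,(T'-T)\tilde y\rangle .$$

We call $\tilde y$ an intermediate code. If $T$ is worse than $T'$, the matrix $r\tilde y^\top$ points from $T$ toward $T'$ on average. The residual is determined by $T$ and $x$, so the adviser has to supply only $\tilde y$. Any part shared by $T$ and $T'$ cancels.

### 4.2 Round-wise Induction with Intermediate Codes

A sparse $\tilde y$ has large variance, which is affordable only if $T'-T$ is small. The next lemma makes it small by fixing a few entries in each row. Put $\tau=\lceil\sqrt K\rceil$ and let $0<\epsilon\le1/2$.

**Lemma 2 (Splitting a Dictionary).** Let $z\sim P$ take values in $\mathbb B^D_+$. There are $L,A^*\in\mathbb R_+^{D\times K}$ and codes $y^*=y^*(z)\ge0$ such that $T^*=L+A^*$ satisfies:

1. $\mathbb E\|z-T^*y^*\|^2\le R_P^*+3\epsilon$, and $\|T^*y^*\|\le1$.
2. Each row of $L$ has at most $\tau$ nonzero entries, all multiples of $1/(\tau D)$ in $[0,1]$.
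3. $\|A^*\|_F^2\le3/\tau$.
4. $\mathbb Ey_j^*\le1$ and $\mathbb E(y_j^*)^2\le\tau$ for all $j$. Moreover, $\|y^*\|_1\le K/\epsilon$ and $\|y^*\|^2\le\tau K/\epsilon$.

The matrix $L$ still has too many rows to send. We therefore learn $A^*$ in $O(\epsilon^{-2})$ rounds, and in each round reveal only the rows needed to compute codes. The outcome is an *encoder*, that is, a map from samples to $\mathbb R^K_+$.

**Lemma 3 (Round-wise Induction).** There is a rule that maps $O(K/\epsilon^2)$ samples in $\mathbb B_+^D$ and a message of
$$O\big(K^{3/2}\epsilon^{-4}\log(2K)\log(2DK)\big)$$
bits to an encoder, with the following property. For every $P$, one can choose a random message, depending on $P$ and the samples, and a dictionary $T$, such that the resulting encoder $y$ satisfies
$$\|T\|_F^2\le2K,\qquad\mathbb E_z\|y(z)\|^2\le6,\qquad\mathbb E\,\mathbb E_z\|z-Ty(z)\|^2\le R^*_P+C\epsilon .$$
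Here $z\sim P$ is a fresh sample.

The three lemmas are proved in Appendix A.

## 5 Bounds for the Sample Complexity of NMF

### 5.1 Arbitrary Learners

**Theorem 1 (Upper Bound).** For all $K\ge1$ and $0<\epsilon\le1/2$,
$$n(K,\epsilon)\le C\,K^{3/2}\epsilon^{-6}\log^2(2K/\epsilon).$$

The proof, in Appendix A.4, has three parts:

- We reduce the dimension to $D=\mathrm{poly}(K/\epsilon)$ by truncating and sampling features.
- Lemma 3 gives a list of encoders, one of which is nearly optimal.
- We fit a dictionary to each encoder by convex regression and select one by validation.

**Comparison with Earlier Bounds.** At fixed accuracy, Theorem 1 saves a factor $K^{3/2}$ over Maurer and Pontil (2010), up to logarithms. It saves a factor $d/\sqrt K$ over Gribonval et al. (2015) and Liu et al. (2016). The earlier bounds remain better when $\epsilon$ is a sufficiently small inverse power of $K$ and $d$.

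For the lower bounds, let
$$\Lambda=\exp\big(C_0\sqrt{\log K\,\log\log K}\big)=K^{o(1)},$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 2 (Lower Bound).** For all sufficiently large $K$ and all $0<\epsilon\le1/\Lambda$,
$$n(K,\epsilon)\ge\frac{K^{3/2}}{\Lambda\epsilon}.$$
This holds already in dimension $d=2K$.

Thus $n(K,1/\Lambda)=K^{3/2+o(1)}$, and no bound of the form $K^{a}\,\mathrm{poly}(1/\epsilon)$ holds with $a<3/2$.

The proof, in Appendices A.5 and A.6, hides about $K$ codewords of length about $\sqrt K$ in the rows of a dictionary. Most samples serve to force every good dictionary to contain a fixed circuit. Each remaining sample runs the circuit on one codeword and reveals at most one hidden bit. No dictionary can fit both values of most bits, so the learner has to observe them.

### 5.2 Empirical Risk Minimization

**Theorem 3 (Empirical Risk Minimization).** For all sufficiently large $K$, there is a distribution $P$ on $\mathbb B^{2K}_+$ with $R^*_P=0$ and the following property. For every sample of size $n\le K^2/\Lambda$ from its support, some dictionary has empirical risk $0$ and risk at least $1/\Lambda$.

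In particular, uniform convergence to accuracy $1/(2\Lambda)$ needs $K^{2-o(1)}$ samples, whereas learning to that accuracy needs $K^{3/2+o(1)}$. The proof is in Appendix A.7.

## 6 Conclusion

**Limitation.** The bounds match in the exponent of $K$ but not in that of $\epsilon$. The lower bound needs $\epsilon\le1/\Lambda$, so it leaves the case of constant $\epsilon$ open, and it concerns learners restricted to $K$ atoms. The learner of Theorem 1 takes exponential time. Theorem 3 concerns the worst empirical minimizer, not every tie-breaking rule.

Within these limits, the sample complexity of NMF has exponent $3/2$ in the number of atoms. NMF is therefore statistically harder than PCA and $K$-means, and easier than uniform convergence suggests.

## Appendix A. Proofs of Technical Results

### A.1 Proof of Lemma 1

By (1), $\langle r,x\rangle=\|r\|^2=\ell_T(x)$ and $\langle r,Ty\rangle\le0$. Hence
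$$\|x-T'y\|^2\ge2\langle r,x-T'y\rangle-\|r\|^2=\ell_T(x)-2\langle r,T'y\rangle\ge\ell_T(x)-2\langle r,(T'-T)y\rangle .$$
The last inner product is linear in $y$. ∎

### A.2 Proof of Lemma 2

Take $T^*$ with unit columns and risk at most $R_P^*+\epsilon$, and let $y(z)$ be its optimal codes. If $y_j=0$ almost surely, replace column $j$ and its coefficient by zero. Rescale every other column and its coefficient inversely so that $\max\{\mathbb Ey_j,\mathbb Ey_j^2/\tau\}=1$. Let $J_1=\{j:\mathbb Ey_j=1\}$.

By (1) and (2), $\sum_j\mathbb Ey_j^2\,\|T^*_j\|^2\le1$. So the columns outside $J_1$ have total squared norm at most $1/\tau$.

The vector $u=\sum_{j\in J_1}T_j^*$ satisfies $u\le\mathbb E\,T^*y$, so $\|u\|\le1$. In row $h$, select the $\tau$ largest entries among the columns in $J_1$, or all of them if there are fewer. The remaining entries in these columns are at most $u(h)/\tau$ and sum to at most $u(h)$. Over all rows, their squares sum to at most $1/\tau$.

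Form $L$ by rounding the selected entries down to multiples of $1/(\tau D)$. The squared rounding errors sum to at most $1/\tau$. Thus $A^*=T^*-L\ge0$ has $\|A^*\|_F^2\le3/\tau$.

Set $y^*=y$ if $\|y\|_1\le K/\epsilon$ and $\|y\|^2\le\tau K/\epsilon$, and set $y^*=0$ otherwise. By Markov's inequality, the second case has probability at most $2\epsilon$, and its loss is at most $1$. ∎

### A.3 Proof of Lemma 3

We first show that codes can be computed from few rows.

**Lemma 4.** For every $T\in\mathbb R^{D\times K}_+$, there is a diagonal matrix $S$ with $O(K\epsilon^{-2}\log 2K)$ nonzero entries, all powers of two in $[1,D]$, with two properties. First, $\frac12\|v\|^2\le v^\top Sv\le\frac32\|v\|^2$ on the range of $T$. Second, if $y(z)$ is the optimal code and $\hat y(z)$ minimizes $(z-Ty)^\top S(z-Ty)$ over $y\ge0$, then
$$\mathbb E_z\|T\hat y(z)-Ty(z)\|^2\le\epsilon^2 .$$

*Proof.* Let $U$ have orthonormal columns spanning the range of $T$, and let $u_h$ be its rows. Put $M=C\epsilon^{-2}\log2K$ with $C$ large. Let $\pi_h$ be the least power of two that is at least $\min\{1,M(\|u_h\|^2+1/D)\}$. Independently for each $h$, set $S_{hh}=1/\pi_h$ with probability $\pi_h$, and $S_{hh}=0$ otherwise.

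The expected number of nonzero entries is at most $4MK$. Every summand of $U^\top SU$ with $\pi_h<1$ has norm at most $1/M$, and the deterministic summands can be split into such pieces. So Proposition 2 gives the first property with probability at least $3/4$. For each residual $r$,
$$\mathbb E_S\|U^\top(S-I)r\|^2=\sum_h r(h)^2\|u_h\|^2(1/\pi_h-1)\le1/M .$$
By Markov's inequality, some $S$ has at most $16MK$ nonzero entries, has the first property, and satisfies $\mathbb E_z\|U^\top(S-I)r\|^2\le\epsilon^2/4$.

Put $v=T\hat y-Ty$. Optimality of $y$ gives $\langle r,v\rangle\le0$, and optimality of $\hat y$ gives $\langle S(r-v),v\rangle\ge0$. Therefore
$$\tfrac12\|v\|^2\le v^\top Sv\le\langle(S-I)r,v\rangle\le\|U^\top(S-I)r\|\,\|v\|.\qquad∎$$

We now prove Lemma 3. Take $L,A^*,y^*$ from Lemma 2, and let $\Sigma=\mathbb E\,y^*y^{*\top}$.

**Step 1: Sparse intermediate codes.** Let $k=\lceil K/(\epsilon\tau)\rceil$. Given $z$, let $\tilde y$ be a sum of $k$ independent vectors. Each equals $\tau e_j$ with probability $y_j^*/(k\tau)$, for $j\le K$, and equals $0$ with the remaining probability. Then $\tilde y$ takes $O(k\log 2K)$ bits, and
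$$\mathbb E[\tilde y\mid z]=y^*,\qquad\mathrm{Cov}(\tilde y\mid z)\preceq\tau\,\mathrm{diag}(y^*).$$
Since $0\le A^*y^*\le T^*y^*$, Lemma 2 gives
$$\mathbb E\|\tilde y\|^2\le2\tau K,\qquad\mathbb E[\|\tilde y\|^2\mid z]\le2\tau K/\epsilon,\qquad\mathbb E\|A^*\tilde y\|^2\le4.\tag{3}$$

**Step 2: A metric.** Let $y'=\tilde y$ if $\|\tilde y\|^2\le4\tau K/\epsilon$, and $y'=0$ otherwise. Given $z$, the first case has probability at least $1/2$. For every $v$,
$$\langle v,\tilde y\rangle^2\ge\tfrac12\langle v,y^*\rangle^2-\langle v,\tilde y-y^*\rangle^2 .$$
Hence $\mathbb E\,y'y'^\top\succeq\Sigma/4-\tau I$. Take $B=\lceil C(K/\epsilon)\log2K\rceil$ independent copies of $y'$ and set
$$H=2\tau I+\frac1B\sum_{b\le B} y_b'y_b'^\top,\qquad\|A\|_H^2=\operatorname{tr}(AHA^\top).$$
After conjugation by $(\mathbb EH)^{-1/2}$, each summand $(2\tau I+y'_by_b'^\top)/B$ has norm at most $(1+2K/\epsilon)/B$. Also $\mathbb E\|A^*\|_H^2\le10$ by (3). By Proposition 2 and Markov's inequality, we can fix an outcome with
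$$H\succeq\Sigma/8,\qquad H\succeq\tau I,\qquad\|A^*\|_H^2\le40.\tag{4}$$

**Step 3: The rounds.** Start from $A^{(1)}=0$. For $t=1,\dots,\lceil\epsilon^{-2}\rceil$, let $T^{(t)}=L+A^{(t)}$, and take $S^{(t)}$ and $\hat y^{(t)}$ from Lemma 4. Write $\hat r(z)=z-T^{(t)}\hat y^{(t)}(z)$, and let $r(z)$ be the exact residual. Take $K$ fresh samples $z_i$ with intermediate codes $\tilde y_i$, and set
$$G=\frac1K\sum_{i\le K}\hat r(z_i)\tilde y_i^\top .$$
Let $A^{(t+1)}$ be the $\|\cdot\|_H$-projection of $A^{(t)}+\epsilon GH^{-1}$ onto the nonnegative matrices.

Put $\Phi_t=\|A^{(t)}-A^*\|_H^2$ and condition on the earlier rounds. Since $T^*-T^{(t)}=A^*-A^{(t)}$, Lemmas 1 and 4 and (4) give
$$\mathbb E\langle G,A^*-A^{(t)}\rangle\ge\tfrac12\big(R_P(T^{(t)})-R_P^*-3\epsilon\big)-\epsilon\sqrt{8\Phi_t}.$$
For every matrix $Z$, we have $\langle\mathbb EG,Z\rangle=\mathbb E\langle\hat r,Zy^*\rangle\le2\sqrt8\|Z\|_H$. Thus $\|\mathbb EG\|^2_{H^{-1}}\le32$. By (3) and $\|\hat r\|^2\le2+2\|\hat r-r\|^2$,
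$$\mathbb E\|G-\mathbb EG\|_{H^{-1}}^2\le\frac{\mathbb E\,\|\hat r\|^2\|\tilde y\|^2}{\tau K}\le8 .$$
The projection does not increase the distance to $A^*$. Expanding the square and taking full expectations,
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\epsilon\,\mathbb E\big[R_P(T^{(t)})-R^*_P\big]+C\epsilon^2(1+\mathbb E\Phi_t).$$
The excess risk is nonnegative and $\Phi_1\le40$, so $\mathbb E\Phi_t\le C$ in all rounds. Summing over $t$ now gives
$$\mathbb E\min_tR_P(T^{(t)})\le R_P^*+C\epsilon .$$

Choose a minimizing $t$ and drop the superscript. By Lemma 4, $\mathbb E_z\|z-T\hat y\|^2\le R_P(T)+3\epsilon$ and $\mathbb E_z\|T\hat y\|^2\le4$. Define the encoder by $y_j=\hat y_j\,(T_j^\top ST_j)^{1/2}$, and divide each nonzero column $T_j$ by the same factor. Reconstructions are unchanged, and the new columns have squared norm at most $2$. By nonnegativity,
$$\|y\|^2\le(T\hat y)^\top S(T\hat y)\le\tfrac32\|T\hat y\|^2 ,$$
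where $T$ is the dictionary before rescaling. This proves the three inequalities.

**Step 4: The message.** The message lists the vectors $y_b'$, all intermediate codes, all matrices $S^{(t)}$, the chosen $t$, and the rows of $L$ in the union $\mathcal S$ of the supports of the $S^{(t)}$. Each row of $L$ takes $O(\tau\log 2DK)$ bits. These rows dominate, and the length is as stated.

The map $\hat y^{(t)}$ and the final rescaling use only the rows of $T^{(t)}$ in $\mathcal S$. The projection acts on each row separately. So row $h$ of $A^{(t+1)}$ is determined by row $h$ of $L$ and $A^{(t)}$, together with $z_i(h)$, $\hat y^{(t)}(z_i)$, $\tilde y_i$, and $H$. By induction, the samples and the message determine all rows in $\mathcal S$, and hence the encoder. ∎

### A.4 Proof of Theorem 1

It suffices to reach excess risk $C\epsilon$. We write $R^*(\cdot)$ for the optimal risk under the law of a random vector.

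**Step 1: Truncation.** Let $\mu$ be the entrywise maximum of $N_0=\lceil K/\epsilon^2\rceil$ samples, so $\|\mu\|^2\le N_0$. Put $\bar x=\min\{x,\mu\}$. By (1),
$$\|x\|^2-\ell_T(x)=g_T(x)^2,\qquad g_T(x)=\max\{\langle x,Ty\rangle:y\ge0,\ \|Ty\|\le1\}.$$
Nonnegativity gives $g_T(x)\ge g_T(\bar x)$ for every $T$.

Fix $T^\circ$ with unit columns and risk at most $R^*_P+\epsilon$. By (2), $g_{T^\circ}(x)-g_{T^\circ}(\bar x)\le\|T^{\circ\top}(x-\bar x)\|$. By exchangeability, $\Pr[x(h)>\mu(h)]\le1/(N_0+1)$ for each $h$. Cauchy–Schwarz gives
$$\mathbb E\|T^{\circ\top}(x-\bar x)\|^2\le\sum_{j,h}T_j^\circ(h)^2\Pr[x(h)>\mu(h)]\le\epsilon^2 .$$
Thus $\mathbb E\,g_{T^\circ}(x)^2\le\mathbb E\,g_{T^\circ}(\bar x)^2+2\epsilon$. It follows that the expected excess risk of any output for $x$ exceeds that for $\bar x$ by at most $3\epsilon$. We fix $\mu$ and learn $\bar x$. The case $\mu=0$ is trivial.

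**Step 2: Sampling features.** Draw rows $h_1,\dots,h_D$ independently with probabilities $\mu(h)^2/\|\mu\|^2$, where $D=\lceil(2K/\epsilon)^{C}\rceil$ and $C$ is large. For $\mu(h)>0$, let $f_h(x)=\bar x(h)/\mu(h)\in[0,1]$. Define
$$z^\circ=\frac{\|\mu\|}{\sqrt D}\big(f_{h_l}(x)\big)_{l\le D},\qquad z=\frac{z^\circ}{\max\{1,\|z^\circ\|\}}\in\mathbb B_+^D .$$
Given $x$, the variable $\|z^\circ\|^2$ has mean $\|\bar x\|^2\le1$ and variance at most $N_0^2/D$. Hence $\mathbb E\|z-z^\circ\|^2\le\epsilon^2$.

For a square-integrable encoder $y(x)$ and a random vector $v(x)$, let
$$\mathrm{cost}_\lambda(y;v)=\inf_{T\ge0}\ \mathbb E_x\|v-Ty\|^2+\lambda\|T\|_F^2 .$$
This separates over rows. With $\varphi_y(f)=\inf_{a\ge0}\mathbb E_x(f-\langle a,y\rangle)^2+\lambda\|a\|^2$,
$$\mathrm{cost}_\lambda(y;\bar x)=\|\mu\|^2\,\mathbb E_h\varphi_y(f_h),\qquad\mathrm{cost}_\lambda(y;z^\circ)=\frac{\|\mu\|^2}D\sum_l\varphi_y(f_{h_l}).$$
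Take $\lambda=0$ and the codes of a nearly optimal dictionary for $\bar x$. The triangle inequality in $L^2$ then gives $\mathbb ER^*(z)\le R^*(\bar x)+C\epsilon$.

From now on let $\lambda=\epsilon/K$. Then $\varphi_y(f)$ is the squared distance in $L^2(P)\oplus\mathbb R^K$ from $(f,0)$ to the cone generated by the vectors $(y_j,\sqrt\lambda e_j)$. These vectors are nonzero and have nonnegative inner products. Proposition 1 with $\delta=1/D$ gives
$$\mathbb E\sup_y\big|\mathrm{cost}_\lambda(y;\bar x)-\mathrm{cost}_\lambda(y;z^\circ)\big|\le\epsilon .$$
Apply Lemma 3 to $z$, using fresh samples. The encoder $y$ of the good message satisfies $\mathbb E_x\|y\|^2\le6$ and, by the preceding estimates,
$$\mathbb E\,\mathrm{cost}_\lambda(y;\bar x)\le R^*(\bar x)+C\epsilon.\tag{5}$$

**Step 3: Regression and validation.** Let $\phi(u)=u^2$ for $0\le u\le1$ and $\phi(u)=2u-1$ for $u>1$. For every message, run projected stochastic gradient descent on the convex function
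$$T\mapsto\mathbb E_x\,\phi(\|\bar x-Ty\|),\qquad T\ge0 .$$
Start at $0$, use step size $\epsilon$, and use the same $N_1=\lceil K/\epsilon^3\rceil$ fresh samples for all messages.

For the good message, the gradients have second moment at most $24$. The minimizer in $\mathrm{cost}_\lambda(y;\bar x)$ has squared norm at most $1/\lambda$, and $\phi(u)\le u^2$. By the standard bound (Nemirovski et al., 2009), the averaged iterate has expected objective at most
$$\mathrm{cost}_\lambda(y;\bar x)+\frac1{2\lambda\epsilon N_1}+12\epsilon .$$
Since $\ell_T(\bar x)\le\min\{1,\|\bar x-Ty\|^2\}\le\phi(\|\bar x-Ty\|)$, its expected excess risk is at most $C\epsilon$ by (5).

There are $2^b$ candidates, with $b=O(K^{3/2}\epsilon^{-4}\log^2(2K/\epsilon))$. Output the best one on $\lceil b/\epsilon^2\rceil$ fresh samples. By Hoeffding's maximal inequality, this adds $O(\epsilon)$ to the expected risk. ∎

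### A.5 A Circuit Made of Atoms

Both lower bounds use the following construction. Let $K$ be large, and put
$$m=\big\lceil\sqrt{\log K/\log\log K}\big\rceil,\qquad p_0=\big(K/(100m)\big)^{1/(2m+2)} .$$
Choose a prime $p\in[p_0/2,p_0]$, and set $s=p^m$, $Q=K/s^2$, and $\nu=Q^{-3}$. Then
$$Q\ge100mp^2,\qquad\log Q=\Theta\big(\sqrt{\log K\log\log K}\big),\qquad(2m)^{2m}\le Q^C.\tag{6}$$

**Lemma 5.** For $k\ge2$, there is a set $J_k\subset\mathbb F_p^k\setminus\{0\}$ of size at least $(p/k)^{k-1}$ with the following property. For every $\sigma\in\{0,1\}^{J_k}$, some $\chi:\mathbb F_p^k\to\mathbb F_p$ satisfies
$$\sum_{t\in\mathbb F_p}\chi(z+tj)=\sigma_j\qquad\text{for all }z\in\mathbb F_p^k,\ j\in J_k .$$

*Proof.* Let $e=\lfloor(p-1)/(k-1)\rfloor$ and $J_k=\{0,\dots,e\}^{k-1}\times\{1\}$. Interpolate $-\sigma$ by a polynomial in the first $k-1$ variables, with individual degrees at most $e$. Homogenize it to a polynomial $\chi$ of degree $p-1$. The coefficient of $t^{p-1}$ in $\chi(z+tj)$ is $\chi(j)=-\sigma_j$. Finally, $\sum_tt^i$ equals $0$ for $0\le i<p-1$ and equals $-1$ for $i=p-1$. ∎

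**Gates.** Let $\Omega=\mathbb F_p^{2m}$, with basis $e_1,\dots,e_{2m}$. Each $u\in\Omega$ has $\mathbb F_p$-valued variables $(*,u),(0,u),\dots,(2m,u)$ and one gate of each of the following types:

- *Memory* writes any value to $(*,u)$.
- *Start* copies $(*,u)$ to $(0,u)$.
- *Add* writes the sum of $(*,u)$ and $(2m,u)$ to $(0,u)$.
- *Wire $(l,t)$*, for $1\le l\le2m$ and $t\in\mathbb F_p$, copies $(l-1,u)$ to $(l,u+te_l)$.
- *Check $b$*, for $b\in\{0,1\}$, reads $(2m,u)$ and allows only the value $b$.

**Atoms.** There is a *switch row* for each gate, and a *variable row* $(v,a)$ for each variable $v$ and value $a$. Each allowed assignment of a gate gives a $0/1$ vector, called a gate atom. It has a $1$ in the switch row of its gate. If it writes $a$ to $v$, it has a $1$ in row $(v,a)$. If it reads $a$ from $v$, it has a $1$ in every row $(v,a')$ with $a'\ne a$.

There are at most $4mp^2s^2$ gate atoms and at most $K/2$ rows. Each row and each atom has at most $Q$ nonzero entries.

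**Programs.** A program $(Z,\Delta,b)$ consists of a step $\Delta\in\Omega\setminus\{0\}$, a set $Z\subset\Omega$ with $Z+\Delta=Z$, and a bit $b$. The set $Z$ splits into *cycles* $\{u+t\Delta:t\in\mathbb F_p\}$. Fix a base point in each cycle. The active gates are:

- Memory at every point of $Z$;
- Start and Check $b$ at the base points, and Add at the other points of $Z$;
- Wire $(l,\Delta_l)$ at every point of $Z+\sum_{i<l}\Delta_ie_i$, for each $l$.

The wires carry the value of $(0,u)$ to $(2m,u+\Delta)$. Each variable in use has one active writer and one active reader. The active gates form disjoint trees, one for each cycle, each with at most $Q$ gates. A tree adds the memory values on its cycle and compares the sum with $b$.

The *target* of the program is $1$ in the active switch rows and in all rows of the variables in use, and $0$ elsewhere. If the memory values sum to $b$ on every cycle, the atoms of the resulting computation add up to the target exactly.

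Now give the atoms weights $y_i\ge0$. Let $y(g)$ be the total weight of the atoms of gate $g$. The *load* of a variable row is the total weight of the atoms with a $1$ in it. An active gate $g$ is *faulty* for a vector $x$ if $y(g)<1-\nu$, or if some row $h$ of one of its variables has load above $x(h)+\nu$.

**Lemma 6.** Fix a cycle whose non-memory gates are not faulty for the target. Suppose that, for each $u$ on the cycle, an atom of weight at least $1-2\nu$ writes $a_u$ to $(*,u)$. Then $\sum_ua_u=b$.

*Proof.* Suppose that an atom of weight at least $1-e$ writes $a$ to $v$. Every atom that reads another value from $v$ also has a $1$ in row $(v,a)$. So these atoms have total weight at most $e+\nu$.

Call an atom correct if it agrees with the computation on the inputs $a_u$. A gate has at most two inputs and total weight at least $1-\nu$. So the deficit from $1$ of the weight of its correct atom is at most $3\nu$ plus the deficits at its inputs. By induction, the correct atom of the last wire has weight at least $1-3\nu Q$.

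If $\sum_ua_u\ne b$, the only atom of the check gate reads a wrong value. Its weight is then at most $3\nu Q+\nu<1-\nu$, a contradiction. ∎

### A.6 Proof of Theorem 2

Let $\kappa=Q^{-\gamma}$ and $\eta=Q^{-\gamma^2}$, where $\gamma$ is a large absolute constant. We write $\xi$ for any quantity bounded by $(Q/\kappa)^C\eta^c$, and $\zeta$ for any quantity bounded by $Q^C\kappa^c$. These constants $C,c$ do not depend on $\gamma$. Only finitely many such quantities occur, so we can fix $\gamma$ such that always $\xi\le\kappa$ and $\zeta\le Q^{-10}$.

**The instance.** Identify $\mathbb F_p^m$ with the field $\mathbb F_s$, and $\Omega$ with $\mathbb F_s^2$. A *line* is a set $w=\{(z,\alpha z+\beta):z\in\mathbb F_s\}$. There are $s^2$ lines, each point lies on $s$ of them, and distinct lines share at most one point. Add a triple of rows $(w,1),(w,2),(w,3)$ for each line.

We define $K$ vectors $X_i$, called *anchors*, which form the columns of a matrix $X$:

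- Each gate atom gives an anchor, with an extra entry $\kappa$ in a private row. A memory anchor at $u$ also equals $(1,1,1)/\sqrt s$ on the triple of every line through $u$.
- Each line gives two *absorbers*, equal to $(1,0,1)$ and $(0,1,1)$ on its triple and zero elsewhere.
- Each remaining anchor consists of one entry $\kappa$ in a private row.

There are at most $2K$ rows, and $\|X_i\|^2\le Q$.

Each line $w$, with slope $\alpha$, also has *tests*. All its tests equal $|w\cap w'|\,(1,1,1)/\sqrt s$ on the triple of each line $w'\ne w$. Their other nonzero entries are as follows.

- The *query* $x_{w,j,b}$, for $j\in J_m$ and $b\in\{0,1\}$, equals the target of the program $(w,(j,\alpha j),b)$ on the switch and variable rows. It equals $\sqrt s\,(1,0,0)$ on the triple of $w$.
- The *calibration* $x_w$ activates only the memory gates on $w$. It is $1$ in their switch rows and $1/p$ in the rows of their variables. It equals $\sqrt s\,(1/p,1-1/p,0)$ on the triple of $w$.

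Every test has squared norm at most $Qs$.

There are $N=s^2|J_m|\ge K^{3/2}Q^{-C}$ pairs $(w,j)$. For $\sigma\in\{0,1\}^N$, let $P_\sigma$ be the following mixture:

- with probability $1-2\eta$, a uniform anchor divided by $\sqrt Q$;
- with probability $\eta$, a uniform calibration divided by $\sqrt{Qs}$;
- with probability $\eta$, the query $x_{w,j,\sigma_{w,j}}/\sqrt{Qs}$ for a uniform pair $(w,j)$.

Let $\bar P$ be the average of $P_\sigma$ over all $\sigma$.

**A good dictionary for $P_\sigma$.** For each line $w$, take $\chi_w$ from Lemma 5 for the bits $\sigma_{w,\cdot}$. Regard it as a function on $w$ through the coordinate $z$. Start from $X$ and change only the memory anchors. On the triple of $w\ni u$, the atom that writes $a$ at $u$ becomes $(1,0,0)/\sqrt s$ if $a=\chi_w(u)$, and $(0,1,0)/\sqrt s$ otherwise.

An absorber completes either pattern to $(1,1,1)/\sqrt s$, so all anchors are reconstructed exactly. For a query with $b=\sigma_{w,j}$, use the computation on $\chi_w$. For a calibration, give weight $1/p$ to every memory atom on $w$. In both cases, absorbers complete the triples of the other lines. Only the private rows are wrong, with squared error at most $\kappa^2Qs$. Hence
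$$R^*_{P_\sigma}\le2\eta\kappa^2.\tag{7}$$

We next show that no dictionary does nearly as well on $\bar P$. We twice use the following inequality. If $a'$ is an independent copy of a random vector $a$, and $\Pi_F$ is the orthogonal projection onto a subspace $F$, then
$$\mathbb E\|\Pi_Fa\|^2=\langle\Pi_F,\mathbb E\,aa^\top\rangle\le\sqrt{\dim F\cdot\mathbb E\langle a,a'\rangle^2}.\tag{8}$$

Give each anchor a *marker row* $h_i$. It is the private row, except that the two absorbers of $w$ have markers $(w,1)$ and $(w,2)$, respectively. The markers are distinct.

**Lemma 7.** Suppose that $T\ge0$ has $K$ columns, $Y\ge0$, and $\|X-TY\|_F^2\le\xi K$. After reordering and rescaling the columns of $T$, there is a set $I$ of at least $(1-\xi)K$ indices such that, for all $i\in I$:

1. $T_i(h_i)=X_i(h_i)$ and $\|(T_i-X_i)_+\|\le\xi$.
2. $T_i(h)\ge1-\xi$ in every variable row with $X_i(h)=1$.
3. If $i$ is a memory atom at $u$, then $\sum_{w\ni u}(1-\theta_{w,i}-\theta'_{w,i})_+^2\le\xi s$, where $\theta_{w,i}=\sqrt s\,T_i(w,1)$ and $\theta'_{w,i}=\sqrt s\,T_i(w,2)$.

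*Proof.* **Matching columns to anchors.** Let $M_{ik}=T_k(h_i)/X_i(h_i)$ and $\tilde X_{ii'}=X_{i'}(h_i)/X_i(h_i)$. Then $\|MY-\tilde X\|_F^2\le\xi K$. The matrix $\tilde X$ has unit diagonal and $\|\tilde X\|_F^2\le3K$. Off the diagonal, $\tilde X_{ii'}\ne0$ only if $i$ is an absorber and $i'$ is a memory atom. Hence $\tilde X_{ii'}\tilde X_{i'i}=0$ for $i\ne i'$. With $q_{ik}=M_{ik}Y_{ki}\ge0$, Cauchy–Schwarz gives
$$\sum_i\Big|1-\sum_kq_{ik}\Big|\le\xi K,\qquad\sum_k\sum_{i\ne i'}q_{ik}q_{i'k}\le\sum_{i\ne i'}(MY)_{ii'}(MY)_{i'i}\le\xi K .$$

Assign each column $k$ to an index $i$ that maximizes $q_{ik}$, and let $o_k$ be the sum of $q_{i'k}$ over the other indices. Then $o_k^2\le\sum_{i\ne i'}q_{ik}q_{i'k}$, so $\sum_ko_k\le\xi K$. Thus, for all but $\xi K$ indices $i$, the values $q_{ik}$ of the columns assigned to $i$ sum to within $\xi$ of $1$. There are only $K$ columns, so all but $\xi K$ of these indices receive exactly one.

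For such an index, call its column $T_i$ and scale it so that $T_i(h_i)=X_i(h_i)$, scaling $Y$ inversely. Then $|Y_{ii}-1|\le\xi$, and $Y_{ii}T_i\le(TY)_i$ by nonnegativity. Discard the at most $\xi K$ indices with $\|(TY)_i-X_i\|>\xi$. The remaining indices satisfy part 1.

**Most columns are close to the range $\mathcal V$ of $X$.** Let $v=Xa$. The coefficient of a non-absorber is $v(h_i)/\kappa$. The coefficients of the absorbers of $w$ are $v(w,3)-v(w,2)$ and $v(w,3)-v(w,1)$. So $\|a\|\le2\|Xa\|/\kappa$.

The singular value decomposition of $TY-X$ now gives a subspace of codimension at most $\xi K$ on which $\|TYa-Xa\|\le\xi\|Xa\|$. Its image $\mathcal W$ under $TY$ has dimension at least $(1-\xi)K$, and every $v\in\mathcal W$ satisfies $\operatorname{dist}(v,\mathcal V)\le\xi\|v\|$. Let $F$ be the orthogonal complement of $\mathcal W$ in the range of $T$, so $\dim F\le\xi K$. Put $T_i^\circ=\min\{T_i,X_i\}$ for the indices satisfying part 1, and $T_i^\circ=0$ for the others. For the former,
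$$\operatorname{dist}(T_i,\mathcal V)\le\xi+\|\Pi_FT_i^\circ\|.$$

We claim that $\|X^\top X\|_F^2\le Q^CK$. For the rows outside the triples, this follows from their sparsity. On the triples, the inner products are as follows:

- two memory anchors have inner product $3$ at the same point, and at most $3/s$ otherwise;
- a memory anchor has inner product $2/\sqrt s$ with $2s$ absorbers, and $0$ with the others;
- two absorbers have inner product at most $2$ on the same line, and $0$ otherwise.

Their squares sum to $O(p^2s^2)$, which proves the claim. Since $0\le T_i^\circ\le X_i$, inequality (8) with a uniform index gives $\frac1K\sum_i\|\Pi_FT_i^\circ\|^2\le\xi$. After discarding $\xi K$ more indices, we obtain a set $I$ on which $\operatorname{dist}(T_i,\mathcal V)\le\xi$.

**Parts 2 and 3.** For a variable row $h$, the vector
$$\psi_h=e_h-\kappa^{-1}\sum_{i':X_{i'}(h)=1}e_{h_{i'}}$$
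is orthogonal to $\mathcal V$ and has norm at most $Q/\kappa$. If $i\in I$ and $X_i(h)=1$, then $-\xi\le\langle\psi_h,T_i\rangle\le T_i(h)-1$. This is part 2.

For a line $w$, the vector
$$\psi_w=e_{(w,1)}+e_{(w,2)}-e_{(w,3)}-\frac1{\kappa\sqrt s}\sum_{i'\text{ memory on }w}e_{h_{i'}}$$
is also orthogonal to $\mathcal V$. For the $s$ lines through $u$, the Gram matrix of these vectors has diagonal $3+p/\kappa^2$ and off-diagonal entries $p/(\kappa^2s)$. Its norm is at most $3+2p/\kappa^2$, so $\sum_{w\ni u}\langle\psi_w,T_i\rangle^2\le\xi$. For a memory atom $i\in I$ at $u\in w$,
$$\langle\psi_w,T_i\rangle\le(\theta_{w,i}+\theta'_{w,i}-1)/\sqrt s .$$
This gives part 3. ∎

**Lemma 8.** Every dictionary $T$ with $K$ atoms satisfies $R_{\bar P}(T)\ge6\eta\kappa^2$.

*Proof.* Suppose not. The anchor part of the risk shows that Lemma 7 applies. Fix $j$ such that the queries $x_{w,j,b}$ have mean squared residual at most $6\kappa^2Qs$ over $w$ and $b$. Each line now has three tests, namely $x_w$, $x_{w,j,0}$, and $x_{w,j,1}$. For uniform $w$, the residual $r$ of each satisfies $\mathbb E\|r\|^2\le12\kappa^2Qs$.

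For a test with optimal code $y$, give gate atom $i$ the weight $y_i$ if $i\in I$, and weight $0$ otherwise.

**Step 1: Active gates have nearly full weight.** Let $f=Ty-\sum_{i\in I}y_iT_i^\circ$, so that $0\le f\le Ty$ and $\|f\|\le\sqrt{Qs}$. The marker rows give $\|(y_i)_{i\in I}\|\le\sqrt{Qs}/\kappa$.

The matrix with columns $(T_i-X_i)_+$, $i\in I$, has squared Frobenius norm at most $\xi K$. It is therefore the sum of a matrix of operator norm at most $\xi$ and a matrix of rank at most $\xi K$. Let $F$ be spanned by the range of the latter and the columns of $T$ outside $I$. Then $F$ does not depend on the test, $\dim F\le\xi K$, and $\operatorname{dist}(f,F)\le\xi\sqrt s$.

The active gates of any one type lie on a translate of $w$, and the translation depends only on the slope of $w$. This translate is thus a uniform line. Let $a$ be the indicator of the switch rows of that type along it. Two independent lines coincide with probability $s^{-2}$, so $\mathbb E\langle a,a'\rangle^2\le2$. By (8), $\mathbb E\|\Pi_Fa\|^2\le\xi s$. Hence
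$$\mathbb E\langle a,f\rangle\le\mathbb E\big[\|\Pi_Fa\|\,\|f\|+\|a\|\operatorname{dist}(f,F)\big]\le\xi s .$$

In the switch row of an active gate $g$, only the atoms of $g$ have nonzero $T_i^\circ$, and these entries are at most $1$. So $1-y(g)\le|r(g)|+f(g)$. Summing over the at most $Q$ types,
$$\mathbb E\sum_{g\text{ active}}(1-y(g))_+\le\zeta s .$$

**Step 2: Choosing a line.** By Markov's inequality and part 3 of Lemma 7, we can fix $w$ such that, for all three tests,
$$\|r\|^2\le\zeta s,\qquad\sum_{g\text{ active}}(1-y(g))_+\le\zeta s,\qquad\sum_i(1-\theta_{w,i}-\theta'_{w,i})_+^2\le\zeta s.\tag{9}$$
Here and below, $i$ ranges over the memory atoms in $I$ located on $w$. By part 2 of Lemma 7, a variable row $h$ has load at most $(x(h)+|r(h)|)/(1-\xi)$. Since $\nu=Q^{-3}$, it follows from (9) that each test has at most $\zeta s$ faulty gates.

**Step 3: Both queries use the same memory values.** Call atom $i$ *open* if $\theta_{w,i}\ge1-\nu$. By (9), all but $\zeta s$ of the other atoms have $\theta'_{w,i}\ge\nu/2$. Both queries vanish in row $(w,2)$, so their codes satisfy $\sum_iy_i\theta'_{w,i}\le\zeta s$.

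Call a point $u\in w$ *regular* if its memory gate is not faulty in any of the three tests, and its non-open atoms have total weight at most $\nu$ in both queries. All but $\zeta s$ points are regular. At a regular point, the open atoms have total weight at least $1-2\nu$ in each query. In particular, there is at least one.

Now consider the calibration. At a regular point, each of the $p$ memory atoms has weight at most $1/p+\nu$, and the total is at least $1-\nu$. So each has weight at least $1/p-p\nu$. Row $(w,1)$ gives $\sum_iy_i\theta_{w,i}\le(1/p+\zeta)s$. The number of open atoms at regular points is therefore at most
$$\frac{(1/p+\zeta)s}{(1-\nu)(1/p-p\nu)}\le\Big(1+\frac1Q\Big)s .$$
It follows that all but $3s/Q$ points of $w$ are regular and have exactly one open atom.

**Step 4: Contradiction.** There are $s/p>4s/Q$ cycles, and the two queries have at most $s/Q$ faulty gates in total. So some cycle has no faulty gate in either query and consists of regular points with one open atom each. Let $a_u$ be the value written by the open atom at $u$. Lemma 6, applied to the two queries, gives both $\sum_ua_u=0$ and $\sum_ua_u=1$. ∎

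**Completing the proof.** Let $\epsilon\le\eta\kappa^2$ and $\pi=\epsilon/(\eta\kappa^2)$. Draw $\sigma$ uniformly. Let each sample come from $P_\sigma$ with probability $\pi$, and be $0$ otherwise.

Among $n$ samples, the expected number of observed pairs $(w,j)$ is at most $n\pi$. Given the samples and the learner's randomness, the bits of the other pairs are uniform. Each pair has mass $\eta/N$ under $P_\sigma$, and losses lie in $[0,1]$. Therefore
$$\mathbb ER_{P_\sigma}(\hat T)\ge\mathbb ER_{\bar P}(\hat T)-\eta\,n\pi/N .$$
If $n\le\kappa^2N/\pi$, then Lemma 8 and (7) show that the expected excess risk is at least
$$\pi\,(6\eta\kappa^2-\eta\kappa^2-2\eta\kappa^2)=3\epsilon .$$
Hence $n(K,\epsilon)>\eta\kappa^4N/\epsilon\ge K^{3/2}Q^{-C}/\epsilon$. By (6), this proves the theorem when $C_0$ is large enough. ∎

### A.7 Proof of Theorem 3

Use the rows and the non-memory gate atoms of Appendix A.5, and add $s^2$ *address rows*. There are $N'=s^2|J_{2m}|\ge K^2Q^{-C}$ pairs $(k,j)$ of an address $k$ and a direction $j\in J_{2m}$.

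Let $x_{k,j}$ be the target of the program $(\Omega,j,0)$, with an extra entry $s$ in address row $k$. Its squared norm is at most $Qs^2$. Let $P$ be uniform on the points $x_{k,j}/\sqrt{Qs^2}$, padded with zeros to dimension $2K$.

For $\sigma\in\{0,1\}^{N'}$, take $\chi_k:\Omega\to\mathbb F_p$ from Lemma 5 for the bits $\sigma_{k,\cdot}$. The dictionary $T^\sigma$ consists of the non-memory gate atoms and one long atom for each $k$, padded with zero columns. Long atom $k$ has entry $s$ in address row $k$ and writes $\chi_k(u)$ to $(*,u)$ for every $u\in\Omega$.

If $\sigma_{k,j}=0$, the computation on $\chi_k$ reconstructs $x_{k,j}$ exactly. In particular, $R_P^*=0$.

If $\sigma_{k,j}=1$, the squared residual exceeds $Q^{-8}s^2$. Otherwise the address row would give long atom $k$ weight at least $1-\nu$, and at most $Q^{-2}s^2$ rows would have residual larger than $\nu$ in absolute value. Each row belongs to at most two active gates, and there are $s^2/p$ cycles. So some cycle would satisfy the assumptions of Lemma 6. That lemma would give $\sum_u\chi_k(u)=0$ on the cycle, but the sum is $1$.

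Given a sample of size $n\le N'/2$, set $\sigma=0$ on the observed pairs and $\sigma=1$ on the others. Then $T^\sigma$ has empirical risk $0$ and risk at least $Q^{-9}/2$. By (6), the theorem follows when $C_0$ is large enough. ∎
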